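\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1.5cm,right=1.5cm,top=1.5cm,bottom=2cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}

\title{A Sharp Factor of Three Between Short Messages and Unlimited Bandwidth\\ in Distributed State Estimation for Boolean Control Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the accuracy attainable with short messages when $r$ conditionally independent sensors on a known, fixed, undirected graph track a stochastic Boolean control network (BCN). Each node broadcasts to its neighbors $q$ times per step. The benchmark is the optimal estimator of a node to which all measurements travel uncompressed at $p$ hops per step. We prove that the worst-case threshold is $p=q/3$. For a fixed BCN whose transition matrix has Dobrushin coefficient below one, and fixed $\varepsilon>0$, messages of $O(\log\log r)$ bits bring every node of every graph within $\varepsilon$ of the benchmark with $p=q/3$. For boundedly many sensor models with bounded alphabets, $O(\log^3 r)$ bits match any benchmark with $p<q/3$ without loss, whatever the dynamics. For every $p>q/3$ there are a BCN, sensor networks and $c>0$ for which the benchmark is almost free of error, while every protocol with $r^c$-bit messages leaves almost all nodes hardly better than guessing. Under the Dobrushin condition, therefore, three exchanges of short messages per step can always replace one exchange of unlimited size, and two cannot.
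\end{abstract}

\section{Introduction}

Boolean networks describe gene regulation by logical rules acting on binary variables \cite{Kauffman}. With control inputs they become BCNs, and the semi-tensor product (STP) rewrites their rules as matrix equations \cite{Cheng}. When disturbances and measurement noise are present, a BCN under state feedback is a finite hidden Markov model. Its optimal estimator is a Bayesian filter \cite{Braga}, and a fusion center can run this filter on the data of many sensors \cite{LiTang}.

Yang and Huang \cite{YH} ask whether the fusion center can be removed. They seek the benefit of multi-sensor fusion from nodes that talk only to their neighbors, once per step, and do not forward measurements. Their algorithm, like the earlier one in \cite{Ghasemi}, applies a consensus filter to the local posteriors, and its error is measured against the average of those posteriors. Kayaalp et al.\ \cite{Kayaalp} also use one exchange per step, and compare with the centralized filter. For bounded log-likelihoods and a Dobrushin coefficient below one, they bound the relative entropy between the two beliefs by a quantity that in general grows with the network. Neither type of result says how close a node comes to the best estimate that its position in the network permits.

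That best estimate is easy to describe. A measurement moves one hop per exchange, so a node can do no better than to condition on all measurements that have had time to reach it. Forwarding everything achieves this, with messages that can be as long as the network is large. The obstacle to compression is double counting: two summaries that arrive by different routes may contain the same measurements. Channel filters remove the overlap on trees \cite{Grime} and some tree-like graphs \cite{Thompson}, and covariance intersection avoids the problem by being conservative \cite{Julier}. Duplicate-insensitive sketches work on all graphs \cite{Nath}, and Esfandiari et al.\ \cite{Esf} use them to solve regression problems, up to relative error, on every $t$-hop neighborhood in $t$ rounds. Filtering with many weak sensors requires a sum of small signed log-likelihood ratios, and relative accuracy in its positive and negative parts is not enough.

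This paper determines the worst-case price of compression, as a loss of speed. The price is a factor of exactly three. The graph is assumed to be known, fixed and undirected, communication is by local broadcast, and the sensors are conditionally independent. The contributions are as follows.
\begin{enumerate}
\item If the transition matrix has Dobrushin coefficient at most $1-\delta$, then $q$ exchanges per step match, within $\varepsilon$, unlimited bandwidth at $q/3$ hops per step (Theorem \ref{th:upper}). This holds at every node and time, for every graph and all observation matrices. Messages have $C\ln\ln(r+16)$ bits, with $C$ polynomial in the number of states, $1/\delta$, $1/\varepsilon$ and $q$.
\item If there are boundedly many sensor models with bounded alphabets, every speed below $q/3$ is matched without any loss by messages of $O(\log^3r)$ bits (Theorem \ref{th:exact}). No ergodicity is needed, and the message length does not depend on the number of genes.
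\item No speed above $q/3$ can be matched in general, even with messages of $r^c$ bits for some $c>0$ (Theorem \ref{th:lower}). The bound covers all protocols, including nonlinear and randomized ones with unlimited memory. On the networks constructed, the per-gene error of almost every node rises from nearly $0$ to nearly $1/2$.
\end{enumerate}

Several ingredients are borrowed. The factor three in the upper bounds is that of the Vitali covering argument, which underlies low-diameter clustering \cite{AP}. Clusters defined by an order on centers appear in \cite{CKR}, and exponential shifts in \cite{MPX}. Lemma \ref{le:quant} is a variant of the likelihood-ratio quantizer of \cite{PJL}, and Lemma \ref{le:suff} is a quantitative form of the fact that pairwise sufficiency implies sufficiency \cite{HS}. The counting step in Lemma \ref{le:gadget} follows lower bounds for simultaneous messages \cite{BGKL}, and Proposition \ref{pr:lower} is in the spirit of round elimination. To our knowledge, the threshold itself, the partition that serves all pairs of states at once, and the layered network that forces the full factor are new.

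Notations: $\delta_N^i$ is the $i$th unit vector of $\mathbb{R}^N$, $\Delta_N$ is the set of these vectors, and $\circ$ is the entrywise product. $\TV$ is total variation distance, with values in $[0,1]$, and $I(\cdot\,;\cdot)$ is mutual information in nats. Addition modulo two is written $\oplus$.

\section{PRELIMINARIES}

The STP of $A\in\mathbb{R}^{m\times n}$ and $B\in\mathbb{R}^{p\times q}$ is $A\ltimes B=(A\otimes I_{\alpha/n})(B\otimes I_{\alpha/p})$ with $\alpha=\operatorname{lcm}(n,p)$. A bit $X$ is identified with $\delta_2^{2-X}$, and a tuple of $n$ bits with the STP of its entries, which lies in $\Delta_N$ for $N=2^n$. The matrix $\Phi_n$ is defined by $\Phi_nx=x\ltimes x$ for $x\in\Delta_N$.

The sensors form a connected undirected graph $\mathcal{G}=(\mathcal{N},\mathcal{E})$ with $r\ge2$ nodes. Its hop distance is $d(\cdot,\cdot)$, and $B(s,t)=\{j:d(j,s)\le t\}$.

\begin{definition}
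Let $\Pi$ be the set of the $P=N(N-1)/2$ unordered pairs of states. For a finite-valued observation $T$ with law $\PP_x$ under state $x$, and $\pi=\{x,x'\}\in\Pi$, put
\[
h_\pi(T)=1-\sum_\tau\sqrt{\PP_x(T=\tau)\,\PP_{x'}(T=\tau)} .
\]
We say that $T$ \emph{reproduces} an observation $Y$ within $\varepsilon$ if some randomized map, not depending on the state, turns $T$ into a variable whose law under each state is within total variation $\varepsilon$ of the law of $Y$.
\end{definition}

For observations that are independent given the state, $1-h_\pi$ is multiplicative. We also use two known contraction inequalities.

\begin{lemma}\label{le:sdpi}
(i) \cite{Cohen} Suppose that any two columns of a column-stochastic matrix $Q$ are within total variation $1-\delta$. If $x'$ has law $Qx$ given $(x,Z)$, then $I(Z;x')\le(1-\delta)I(Z;x)$.

(ii) \cite{Gross,EC} If $\xi,\xi'$ are standard Gaussian vectors of equal dimension, $\xi'$ is independent of $(\xi,Z)$, and $0\le\rho\le1$, then $I(Z;\rho\xi+\sqrt{1-\rho^2}\,\xi')\le\rho^2I(Z;\xi)$.
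\end{lemma}

\section{PROBLEM FORMULATION}

We use the model of \cite{YH}. A BCN with $n$ genes evolves by $X_i(k+1)=f_i(X(k),U(k),W(k))$, where the disturbances $W(k)$ are independent and identically distributed, and independent of $X(0)$. In vector form, $x(k+1)$ has conditional law $F\ltimes u(k)\ltimes x(k)$ for a column-stochastic matrix $F$. Under the feedback $u(k)=Kx(k)$, the state is a Markov chain on $\Delta_N$ with transition matrix $Q=F\ltimes K\ltimes\Phi_n$. The law of $x(0)$ is known and arbitrary. At each time $k\ge0$, node $s$ takes a finite-valued measurement $y^s(k)$.

\begin{assumption}\label{as:ind}
Given the state trajectory, all measurements are independent, and $y^s(k)$ has law $H^sx(k)$ for a known column-stochastic matrix $H^s$.
\end{assumption}

\begin{assumption}\label{as:dob}
For some $\delta>0$, any two columns of $Q$ are within total variation $1-\delta$.
\end{assumption}

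Assumption \ref{as:dob} says that the Dobrushin coefficient is below one. It is the ergodicity condition of \cite{Kayaalp}, and it holds whenever all entries of $Q$ are positive. It is stronger than the geometric ergodicity assumed in \cite{YH}.

Fix a loss $\ell:\Delta_N\times\Delta_N\to[0,1]$. Examples are the indicator of an incorrect state, and the \emph{Hamming loss}, which is the fraction of incorrect genes.

\begin{definition}
In a \emph{$(q,b)$-protocol}, the measurements of each time step are followed by $q$ synchronous exchanges, also called rounds. In each round, every node sends one $b$-bit word to all its neighbors. The word may depend on everything the node has measured or received, and on shared or private randomness independent of the system. At the end of step $k$, node $s$ outputs $\hat x^s(k)$, and its risk is $R^s(k)=\E\,\ell(x(k),\hat x^s(k))$. The protocol may be designed with full knowledge of $\mathcal{G}$ and of the model.
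\end{definition}

\begin{definition}
For real $p>0$, the \emph{benchmark of speed $p$}, written $R_p^s(k)$, is the least risk of an estimator of $x(k)$ that is based on
\begin{equation}\label{eq:cone}
\bigl\{y^j(k-a):\ 0\le a\le k,\ d(j,s)\le p(a+1)\bigr\}.
\end{equation}
\end{definition}

For integer $p$, this is exactly the least risk attainable with $p$ exchanges per step and unlimited message length. It is the centralized optimum once $p$ reaches the diameter of $\mathcal{G}$. The problem is to find the largest $p$ for which $q$ exchanges of short messages attain $R_p^s(k)$ on all graphs and at all nodes simultaneously.

\section{MAIN RESULTS}

\subsection{Cluster Summaries and the Distributed Filter}

We first treat the measurements of a single time, and write $y^S=(y^j)_{j\in S}$. The aim is to give every node $s$ a short statistic that reproduces $y^{B(s,t)}$. The first lemma reduces this to a statement about pairs of states, and the second provides the compression.

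\begin{lemma}\label{le:suff}
Let $T$ be a function of a finite-valued observation $Y$. If $h_\pi(Y)-h_\pi(T)\le\Delta$ for all $\pi\in\Pi$, then $T$ reproduces $Y$ within $\sqrt{N^3\Delta}$.
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

\begin{lemma}\label{le:quant}
Let $\beta,\zeta\in(0,1)$. Every finite-valued observation $Y$ has a function $T$, called its \emph{summary}, that takes at most $(2\lceil\beta^{-1}\ln(1/\zeta)\rceil+1)^P$ values and satisfies $h_\pi(T)\ge e^{-\beta}h_\pi(Y)-\zeta$ for all $\pi\in\Pi$.
\end{lemma}
\begin{proof} See Appendix B. \end{proof}

To prevent double counting, we summarize only disjoint sets of sensors. Fix a radius $t\ge1$ and a linear order on $\mathcal{N}$. The \emph{cluster} $C_c$ with center $c$ consists of the nodes $j$ for which $c$ is the first element of $B(j,t)$. The clusters, some of which may be empty, partition $\mathcal{N}$. Put
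\[
\mu_\pi(S)=-\ln\bigl(1-h_\pi(y^S)\bigr)\in[0,\infty],
\]
which is additive in $S$ by Assumption \ref{as:ind}. Given $\eta>0$, call a cluster \emph{$\pi$-heavy} if $\mu_\pi(C)\ge\eta$, and \emph{$\pi$-light} otherwise. One order can be chosen so that light clusters are negligible in every ball, for all pairs together.

\begin{lemma}\label{le:order}
There is an order such that, for every node $s$,
\begin{equation}\label{eq:light}
\sum_{\pi\in\Pi}\ \sum_{C\ \pi\text{-light}}\mu_\pi\bigl(C\cap B(s,t)\bigr)\le 2P\eta .
\end{equation}
\end{lemma}
\begin{proof}
Start from any order, and let $\Psi=\sum_c\sum_\pi\min\{\mu_\pi(C_c),\eta\}$, so that $0\le\Psi\le rP\eta$. Moving $s$ to the front makes $B(s,t)$ a cluster and removes its elements from all other clusters. The new cluster contributes at most $P\eta$ to $\Psi$. No other term increases, and the term of a $\pi$-light cluster $C$ falls by $\mu_\pi(C\cap B(s,t))$. Thus, if \eqref{eq:light} fails at $s$, the move lowers $\Psi$ by more than $P\eta$. This can happen fewer than $r$ times.
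\end{proof}

Given $\gamma\in(0,1/2)$, set
\begin{equation}\label{eq:par}
\eta=\frac{\gamma}{2P},\qquad \Lambda=\Bigl\lceil\frac{\ln(1/\gamma)}{\eta}\Bigr\rceil,\qquad \beta=\frac{\gamma}{t+1},\qquad \zeta=\frac{\gamma}{r^2}.
\end{equation}
Take the order of Lemma \ref{le:order}. Join each nonempty cluster to its center by a shortest-path tree whose leaves belong to the cluster. The following procedure takes $3t$ rounds.
\begin{enumerate}
\item \emph{Aggregation ($t$ rounds).} Each node of the tree of $C_c$ forms one summary of the summaries of its children, together with its own measurement if it belongs to $C_c$. A node at depth $i\ge1$ broadcasts this summary in round $t-i+1$. The summary formed at $c$ is called $T_c$.
\item \emph{Dissemination ($2t$ rounds).} For each $\pi$, every node keeps the summaries of the first $\Lambda$ $\pi$-heavy clusters, in the order of their centers, among those that it has heard of. It broadcasts these $P$ lists in every round.
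\end{enumerate}
The schedule does not depend on the data, so no identifiers are transmitted. Let $T^s$ be the collection of distinct summaries in the final lists of $s$.

\begin{proposition}\label{pr:upper}
Under Assumption \ref{as:ind}, each node broadcasts at most $P\Lambda$ summaries per round, and $T^s$ reproduces $y^{B(s,t)}$ within $\sqrt{3N^3\gamma}$.
\end{proposition}
\begin{proof} See Appendix C. \end{proof}

We now define the filter. Fix a window length $D$. At every time, the procedure is started on the new measurements with each of the radii $t_a=\lfloor q(a+1)/3\rfloor$, $0\le a<D$. For radius zero, a node simply keeps its own measurement. At the end of step $k$, node $s$ holds the output $T^s_a$ of the run with radius $t_a$ on the measurements of time $k-a$. Let $\lambda_a\in\mathbb{R}^N$ be its likelihood vector, which is the entrywise product of the likelihood vectors of its distinct summaries. The node computes
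\begin{equation}\label{eq:filter}
e_a=\frac{\lambda_a\circ(Qe_{a+1})}{\langle\lambda_a,Qe_{a+1}\rangle},\qquad a=\min\{D-1,k\},\ldots,0,
\end{equation}
where the first prediction $Qe_{a+1}$ is replaced by the unconditional law of $x(k-a)$. It then outputs a state that minimizes the expected loss under $e_0$.

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:ind} and \ref{as:dob} hold, and let $q\ge1$ be an integer and $\varepsilon\in(0,1)$. For suitable $D$ and $\gamma$, the filter \eqref{eq:filter} is a $(q,b)$-protocol with $b\le C\ln\ln(r+16)$ and
\[
R^s(k)\le R^s_{q/3}(k)+\varepsilon\qquad\text{for all }s\in\mathcal{N},\ k\ge0 .
\]
The constant $C$ is bounded by a universal polynomial in $N$, $1/\delta$, $1/\varepsilon$ and $q$. It does not depend on the graph or on the observation matrices.
\end{theorem}
\begin{proof} See Appendix D. \end{proof}

The constant $C$ is large for systems with many genes or slow mixing. When the sensors come in few models, an arbitrarily small concession in speed removes both dependences, and the error $\varepsilon$ as well.

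\begin{theorem}\label{th:exact}
Let Assumption \ref{as:ind} hold, and suppose that there are at most $\kappa$ distinct matrices $H^s$, each with at most $M$ rows. For every integer $q\ge1$ and $0<p<q/3$, there is a $(q,b)$-protocol with $b\le C\kappa M\ln^3r$ such that
\[
R^s(k)\le R^s_p(k)\qquad\text{for all }s\in\mathcal{N},\ k\ge0 .
\]
The constant $C$ depends only on $q/p$, and the matrix $Q$ is arbitrary.
\end{theorem}
\begin{proof} See Appendix E. \end{proof}

\subsection{Optimality of the Factor Three}

The lower bound is built from a system of three kinds of labels, for sources, relays and receivers. In this subsection and its appendices, $u$ denotes a relay label.

Let $m\ge4$ be a power of two, and let $\cJ^\circ$ be the set of the $m^4$ polynomials of degree at most three over $\mathbb{F}_m$. Fix a nonzero $\mathbb{F}_2$-linear map $\operatorname{tr}:\mathbb{F}_m\to\mathbb{F}_2$, and put $\chi_a(j)=(-1)^{\operatorname{tr}j(a)}$ for $a\in\mathbb{F}_m$. For uniform $j$, these signs are uniform and four-wise independent. Hence the functions $1$, $\chi_a$ and $\chi_a\chi_{a'}$ are mutually orthogonal.

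A basic receiver label is a two-element set $e=\{a,a'\}\subset\mathbb{F}_m$. A basic relay label is either an element $a$, which reads $\cJ_a=\{\chi_a=1\}$, or a pair $e$, which reads $\cJ_e=\{\chi_a=\chi_{a'}=-1\}$. The receiver $e$ is attached to the three relays $a$, $a'$ and $e$. Define
\begin{equation}\label{eq:g}
g_e=\tfrac23\bigl(\mathbf{1}_{\cJ_a}+\mathbf{1}_{\cJ_{a'}}\bigr)+\mathbf{1}_{\cJ_e},\qquad \phi_e=3(1-g_e).
\end{equation}
On the four equal cells $(\chi_a,\chi_{a'})=(++),(+-),(-+),(--)$, the function $\phi_e$ takes the values $-1,1,1,0$. Both $g_e$ and $g_e^2$ have mean $11/12$.

For an integer $\nu\ge1$, let $\cJ$, $\cU$ and $\cV$ be the sets of $\nu$-tuples of basic source, relay and receiver labels. Put $\cJ_u=\prod_l\cJ_{u^l}$, and write $u\sim v$ if $u$ and $v$ are attached in every coordinate. We call this the \emph{$(m,\nu)$-system}. Each $v$ has $3^\nu$ relays, and together they read all of $\cJ$. For $v=(e^1,\ldots,e^\nu)$, let $\psi_v$ be the Euclidean unit vector in the direction of $1-g_{e^1}\otimes\cdots\otimes g_{e^\nu}$. Then
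\begin{equation}\label{eq:angle}
\bigl\langle\psi_v,\mathbf{1}/\sqrt{|\cJ|}\bigr\rangle=\sqrt{1-(11/12)^\nu}.
\end{equation}
Thus $\psi_v$ is almost the direction of the total sum. The next lemma shows that a typical receiver learns almost nothing in this direction.

\begin{lemma}\label{le:gadget}
In the $(m,\nu)$-system, let $(W_j)_{j\in\cJ}$ be independent, and let $\xi_j$ be a function of $W_j$ with the standard normal law. For $u\in\cU$, let $M_u$ be a $B$-bit function of $(W_j)_{j\in\cJ_u}$. Then
\[
\frac1{|\cV|}\sum_{v\in\cV}I\bigl(\langle\psi_v,\xi\rangle;(M_u)_{u\sim v}\bigr)\le\frac{2\nu3^\nu B}{m}.
\]
\end{lemma}
\begin{proof} See Appendix F. \end{proof}

A single layer of relays can be bypassed by going back to the sources, or by going on to the receivers and returning. We therefore place one system at every intermediate distance, so that short detours cannot bypass all of them.

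Fix $L\ge2$, and for $1\le i<L$ take an $(m_i,\nu)$-system. A \emph{thread} is a tuple $(j_i,u_i,v_i)_{1\le i<L}$ with $j_i\in\cJ_{u_i}$ and $u_i\sim v_i$ in the $i$th system. For $0\le l\le L$, the \emph{layer-$l$ node} of a thread is identified by $l$ and the following recorded labels:
\[
j_i\ \text{ for }i>l,\qquad v_i\ \text{ for }i<l,\qquad\text{and }(u_1,\ldots,u_{L-1})\ \text{ if }0<l<L .
\]
Two nodes are adjacent if they are consecutive nodes of some thread. The nodes of layer $0$ are the \emph{sources}, and form the set $\cS$. The nodes of layer $L$ are the \emph{receivers}, and each of them may be replaced by any fixed number of copies with the same neighbors. The graph is connected, and every source is at distance $L$ from every receiver.

Consider a deterministic protocol in which source $j$ starts with a datum $Y_j$ and all other nodes start with nothing. Fix a receiver $v=(v_1,\ldots,v_{L-1})$. A node of layer $i$, $1\le i<L$, is \emph{aligned} if it records $v_1,\ldots,v_{i-1}$. It is a \emph{gate} if in addition its label $u_i$ satisfies $u_i\sim v_i$. Let $Z_i$ be the collection of words sent by the gates of layer $i$ in rounds $1,\ldots,3i$.

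\begin{lemma}\label{le:path}
Let $w$ be an aligned node of layer $i$ that records $u_i$ and $J=(j_{i+1},\ldots,j_{L-1})$. The words sent by $w$ in rounds $1,\ldots,3i$ are functions of $Z_{<i}$ and of the data of those sources whose $i$th label lies in $\cJ_{u_i}$ and whose later labels equal $J$. These functions do not depend on $v_i,\ldots,v_{L-1}$.
\end{lemma}
\begin{proof} See Appendix G. \end{proof}

\begin{proposition}\label{pr:lower}
For $L\ge2$, $A\ge1$ and $\varepsilon\in(0,1)$, there is $C$ with the following property. For every integer $b\ge2$, there is a layered graph as above with $b\le r\le b^C$, $|\cS|\ge A^2$ and at least $(1-\varepsilon)r$ receivers, on which every deterministic protocol with $3L-3$ rounds of $b$-bit words satisfies
\[
\E_v\TV\bigl(\PP^v_{A},\PP^v_{-A}\bigr)\le\varepsilon .
\]
Here $v$ is a uniformly chosen receiver, and $\PP^v_\theta$ is the law of everything that $v$ receives when the $Y_j$ are independent normal variables with mean $\theta/\sqrt{|\cS|}$ and variance one.
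\end{proposition}
\begin{proof} See Appendix H. \end{proof}

\begin{theorem}\label{th:lower}
Let $q\ge1$ be an integer, $p>q/3$ and $\varepsilon\in(0,1/2)$, and use the Hamming loss. There exist $c>0$, $k_0$, a BCN satisfying Assumption \ref{as:dob}, and sensor networks with arbitrarily large $r$, satisfying Assumption \ref{as:ind} with $\kappa=M=2$, such that the following holds. For every $(q,\lfloor r^c\rfloor)$-protocol and every $k\ge k_0$, at least $(1-\varepsilon)r$ nodes $s$ satisfy
\[
R^s_p(k)\le\varepsilon\qquad\text{and}\qquad R^s(k)\ge\tfrac12-\varepsilon .
\]
\end{theorem}
\begin{proof} See Appendix I. \end{proof}

\begin{remark}
Take $q=1$, as in \cite{YH}. Under Assumptions \ref{as:ind} and \ref{as:dob}, speed $1/3$ is attainable within $\varepsilon$ on every graph, and no greater speed can be guaranteed. Theorem \ref{th:lower} applies in particular to any scheme that broadcasts a fixed number of posterior vectors with $r^{o(1)}$ bits of precision, whatever its weights and step size. Now take $p=1$. Theorems \ref{th:upper} and \ref{th:lower} show that three exchanges of short messages suffice and that two do not.
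\end{remark}

\begin{remark}
Theorem \ref{th:lower} is a worst-case result. Its graphs have unbounded degrees, its sensors become weaker as $r$ grows, and $c$ depends on $p$, $q$ and $\varepsilon$. The upper bounds concern communication only. We make no claim about the cost of computing the summaries and their likelihoods.
\end{remark}

\section{Examples}

We give two examples that can be checked by hand. No numerical experiments are reported.

First take $L=2$ and $\nu=1$, and let every relay broadcast the sum of the data that it reads. The best linear combination available to the receiver $\{a,a'\}$ has the weights $g_e$ of \eqref{eq:g}. It retains $11/12$ of the signal-to-noise ratio of the total sum, because the cell $(++)$ is counted twice. To correct this, the receiver needs the sum over that cell. The $\binom m2$ receivers need essentially independent corrections, and only $m$ relays read the sources concerned. With $\nu$ coordinates, the retained fraction falls to $(11/12)^\nu$.

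Second, one more round than in Proposition \ref{pr:lower} is enough. Suppose that every source holds a bit. Choose a maximal set of receivers whose balls of radius $L-1$ are disjoint. The sources broadcast in the first round. Each chosen ball contains a neighbor of every source, so its center can add up all the bits along a tree by round $L$. Every receiver is within $2L-2$ hops of a center, and all centers hold the same total. Hence all receivers know the total after $3L-2$ rounds of $O(\log r)$-bit words.

\section{Conclusion}

For conditionally independent sensors on known undirected graphs, short broadcast messages cost a factor of three in the speed at which information becomes usable, and in the worst case no less. The factor is attained within any $\varepsilon$ under a Dobrushin condition, and approached without loss for arbitrary dynamics when there are few sensor models. Open questions include the best factor on graphs of bounded degree, the case of unknown or changing graphs, and the dependence of Theorem \ref{th:upper} on the number of states.

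\appendix

\section{Proof of Lemma \ref{le:suff}}
\begin{proof}
Give the state the uniform prior. Let $\sigma$ and $\bar\sigma$ be the posteriors given $Y$ and given $T$. Put $a_x=\sqrt{\sigma_x/\bar\sigma_x}$, with $a_x=0$ if $\bar\sigma_x=0$. For $\pi=\{x,x'\}$ we have $\E\sqrt{\sigma_x\sigma_{x'}}=(1-h_\pi(Y))/N$, and likewise for $\bar\sigma$ and $T$. Since $\E[\sigma\mid T]=\bar\sigma$,
\[
\E\bigl[\sqrt{\bar\sigma_x\bar\sigma_{x'}}\,(a_x-a_{x'})^2\bigr]=\frac2N\bigl(h_\pi(Y)-h_\pi(T)\bigr)\le\frac{2\Delta}N .
\]
By the usual bound on total variation in terms of affinity,
\[
\TV(\sigma,\bar\sigma)^2\le1-\Bigl(\sum_x\sqrt{\sigma_x\bar\sigma_x}\Bigr)^2=\sum_{\{x,x'\}\in\Pi}\bar\sigma_x\bar\sigma_{x'}(a_x-a_{x'})^2 .
\]
As $\bar\sigma_x\bar\sigma_{x'}\le\sqrt{\bar\sigma_x\bar\sigma_{x'}}$, it follows that $\E\TV(\sigma,\bar\sigma)\le\sqrt{N\Delta}$.

Draw $Y'$ from the conditional law of $Y$ given $T$ under the mixture $\bar\PP=N^{-1}\sum_x\PP_x$. Under state $x$, the variables $Y$ and $Y'$ have densities $N\sigma_x$ and $N\bar\sigma_x$ with respect to $\bar\PP$. The sum over $x$ of their total variation distances is therefore $N\,\E\TV(\sigma,\bar\sigma)\le\sqrt{N^3\Delta}$.
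\end{proof}

\section{Proof of Lemma \ref{le:quant}}
\begin{proof}
Fix $\pi$. For an outcome $y$, let $f^+(y)\ge f^-(y)$ be its probabilities under the two states, and put $z(y)=(1-\sqrt{f^-/f^+})^2$, with $z=0$ if $f^+=0$. Then $h_\pi(Y)=\frac12\sum_yf^+(y)z(y)$.

Classify $y$ by which state gives the larger probability, and by the integer $0\le i<\lceil\beta^{-1}\ln(1/\zeta)\rceil$ for which $e^{-\beta(i+1)}<z(y)\le e^{-\beta i}$. Put all remaining outcomes in one further class. They have $z\le\zeta$, and so contribute at most $\zeta$ to $h_\pi(Y)$. When any other class is merged into one outcome, its ratio $f^-/f^+$ is a weighted average of the old ratios. Its value of $z$ is therefore at least $e^{-\beta}$ times every old value in the class. This proves the inequality for $\pi$. Let $T$ record the class for all $P$ pairs, and note that refining an observation cannot decrease $h_\pi$.
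\end{proof}

\section{Proof of Proposition \ref{pr:upper}}
\begin{proof}
Suppose that a node $w$ lies at depth $i$ in the trees of two centers, with $c$ preceding $c'$. Some $j\in C_{c'}$ has $d(j,w)\le t-i$. Then $d(j,c)\le t$, which contradicts $j\in C_{c'}$. Hence a node sends at most one summary in each aggregation round. The bound for the dissemination rounds is immediate.

The function $G(h_1,\ldots,h_m)=1-\prod_i(1-h_i)$ on $[0,1]^m$ is nondecreasing and $1$-Lipschitz in each variable. It satisfies $G(\alpha h)\ge\alpha G(h)$ for $0\le\alpha\le1$, because $\alpha\mapsto\prod_i(1-\alpha h_i)$ is convex. Therefore inequalities $h_i'\ge\alpha h_i-\zeta_i$ imply $G(h')\ge\alpha G(h)-\sum_i\zeta_i$. Summaries of disjoint sets of sensors are independent given the state. Lemma \ref{le:quant} and induction up the tree thus give
\[
h_\pi(T_c)\ge e^{-(t+1)\beta}h_\pi(y^{C_c})-r\zeta .
\]
Let $S$ be the union of the at most $r$ clusters represented in $T^s$. Combining their summaries and using \eqref{eq:par},
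\begin{equation}\label{eq:loss1}
h_\pi(T^s)\ge h_\pi(y^S)-2\gamma .
\end{equation}

By induction on $i$, after $i$ dissemination rounds the $\pi$-list of a node consists of the first $\Lambda$ $\pi$-heavy clusters whose centers are within distance $i$, or of all of them if there are fewer. Write $B=B(s,t)$. If the final $\pi$-list of $s$ is full, then $\mu_\pi(S)\ge\Lambda\eta\ge\ln(1/\gamma)$. Otherwise it contains every $\pi$-heavy cluster that meets $B$, since the center of such a cluster is within distance $2t$. In that case Lemma \ref{le:order} gives $\mu_\pi(B\setminus S)\le2P\eta=\gamma$. In both cases,
\[
h_\pi(y^{S\cup B})-h_\pi(y^S)=e^{-\mu_\pi(S)}\bigl(1-e^{-\mu_\pi(B\setminus S)}\bigr)\le\gamma .
\]
Together with \eqref{eq:loss1}, this allows us to apply Lemma \ref{le:suff} to $Y=y^{S\cup B}$ with $\Delta=3\gamma$.
\end{proof}

\section{Proof of Theorem \ref{th:upper}}
\begin{proof}
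Put $D=\lceil\delta^{-1}\ln(2\varepsilon^{-2}\ln N)\rceil$ and $\gamma=\varepsilon^2/(12D^2N^3)$. The run with radius $t_a$ needs $3t_a\le q(a+1)$ rounds, so it ends in time. At most $D^2$ runs are active at once. By Proposition \ref{pr:upper} and Lemma \ref{le:quant},
\[
b=O\Bigl(D^2\cdot P\Lambda\cdot P\ln\bigl(qD\gamma^{-1}\ln(r/\gamma)\bigr)\Bigr),
\]
which has the stated form.

Fix $s$ and $k$. Let $O_i$ be the data of time $i$ in \eqref{eq:cone}, with $p=q/3$. We first discard the old data $O^-=(O_i)_{i\le k-D}$, if there are any. For $k-D\le i\le k$, write $\mathcal{O}_i=(O_{k-D+1},\ldots,O_i)$ and $I_i=I(x(i);O^-\mid\mathcal{O}_i)$. Then $I_{k-D}\le\ln N$. By Assumption \ref{as:ind} and Lemma \ref{le:sdpi}(i),
\[
I_{i+1}\le I\bigl(x(i+1),O_{i+1};O^-\mid\mathcal{O}_i\bigr)=I\bigl(x(i+1);O^-\mid\mathcal{O}_i\bigr)\le(1-\delta)I_i .
\]
So $I_k\le\varepsilon^2/2$. By Pinsker's inequality, the posteriors of $x(k)$ with and without $O^-$ are at expected total variation distance at most $\varepsilon/2$. The least expected loss is a $1$-Lipschitz function of the posterior in this distance. Discarding $O^-$ therefore costs at most $\varepsilon/2$.

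By Proposition \ref{pr:upper}, $T^s_a$ reproduces $O_{k-a}$ within $\varepsilon/(2D)$. Given the trajectory, different times are independent. Applying the reproducing maps separately thus yields variables whose joint law with the trajectory is within $\varepsilon/2$ of that of the retained data. Hence some randomized estimator based on the $T_a^s$ has risk at most $R^s_{q/3}(k)+\varepsilon$. The vector $e_0$ in \eqref{eq:filter} is the exact posterior given the $T_a^s$, so the filter does at least as well.
\end{proof}

\section{Proof of Theorem \ref{th:exact}}
\begin{proof}
Put $\eta=\min\{1,(q/p-3)/5\}$. Fix one sensor model and an integer radius $t\ge1$. Let the \emph{weight} of a node $s$ be the number of sensors of this model in $B(s,t)$. We shall give every $s$, within $(3+\eta)t$ rounds, the histogram of the measurements of a fixed set of such sensors whose size is at least the weight of $s$.

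Scan the nodes in order of nonincreasing weight, and accept a node as a center if its ball of radius $t$ is disjoint from those of the earlier centers. Every $s$ is within distance $2t$ of a center whose weight is at least its own. In $t$ rounds each center collects the histogram of its ball along a shortest-path tree, and each node sends at most one histogram.

To limit the traffic of dissemination, draw independent exponential variables $\omega_c$ with mean $\eta t/(2\ln r)$, one for each center. Define
\[
\tau_c(w)=d(c,w)+\eta t-\omega_c,\qquad\theta=(2+\eta)t .
\]
Say that $w$ \emph{carries} $c$ if $\tau_c(w)\le\theta$, and $\tau_c(w)<\tau_{c'}(w)$ for every earlier center $c'$.

Fix $w$, reveal the $\omega_c$ in order, and follow the minimum of $\theta$ and the values $\tau_c(w)$ seen so far. Each carried center lowers this minimum. By lack of memory, the decrement conditionally dominates an exponential variable with mean $\eta t/(2\ln r)$. So the number of carried centers with $\tau_c(w)\ge0$ is dominated by a Poisson variable with mean $6\eta^{-1}\ln r$. It exceeds three times this mean with probability at most $r^{-6}$. Also, some $\omega_c$ exceeds $\eta t$ with probability at most $1/r$. Since $r^{-5}+r^{-1}<1$, we can fix a realization in which all $\omega_c\le\eta t$ and every node carries at most $18\eta^{-1}\ln r$ centers.

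If $w\ne c$ carries $c$, then so does the next node $w'$ on a shortest path to $c$. Indeed, $\tau_c(w')=\tau_c(w)-1<\tau_{c'}(w)-1\le\tau_{c'}(w')$ for every earlier $c'$. Let each node forward, once, the histograms of the centers that it carries. Then $w$ receives each of them within $d(c,w)\le\tau_c(w)\le\theta$ further rounds. Finally, $s$ carries the first center with $\tau_c(s)\le\theta$. Every center within distance $2t$ satisfies this inequality, so the first one has weight at least that of $s$.

Run this procedure at every time, for all $\kappa$ models and all radii $\lfloor(1+\eta)^i\rfloor$ with $0\le i\le\lceil\log_{1+\eta}r\rceil$. Each forwarding task recurs once per time step, and a histogram takes $O(M\ln r)$ bits. Hence $b=O(\kappa M\eta^{-2}\ln^3r)$.

For an age $a$, put $t_0=\min\{\lfloor p(a+1)\rfloor,r\}$. If $t_0=0$, the node uses its own measurement. Otherwise one of the radii satisfies $t_0\le t\le(1+\eta)t_0$, and its run ends within $(3+\eta)(1+\eta)t_0\le q(a+1)$ rounds. Sampling without replacement from a histogram produces independent measurements of its model, under every state. Given the trajectory, different models and times are independent. So $s$ can generate variables that have exactly the same joint law with the trajectory as \eqref{eq:cone}, and apply the benchmark estimator to them.
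\end{proof}

\section{Proof of Lemma \ref{le:gadget}}
\begin{proof}
\emph{One coordinate.} Let $\nu=1$, and allow the $\xi_j$ to be standard Gaussian vectors of a common dimension. Write $\langle f,\xi\rangle=\sum_jf(j)\xi_j$ and $W_e=(W_j)_{j\in\cJ_e}$. We claim that, for a uniform pair $e=\{a,a'\}$,
\begin{equation}\label{eq:basic}
\E_e\,I\bigl(\langle\phi_e,\xi\rangle;\ M_a,M_{a'},W_e,\langle g_e,\xi\rangle\bigr)\le4B/m .
\end{equation}
Let $\sigma_{++},\sigma_{+-},\sigma_{-+},\sigma_{--}$ be the sums of $\xi$ over the four cells, normalized to be standard Gaussian. Put
\[
\tau=\frac{-\sigma_{++}+\sigma_{+-}+\sigma_{-+}}{\sqrt3},\qquad z=\sigma_{--},\qquad w=(\sigma_{++}+\sigma_{+-},\ \sigma_{++}+\sigma_{-+}),\qquad M=(M_a,M_{a'}).
\]
The variable $\tau$ is a multiple of $\langle\phi_e,\xi\rangle$, and is independent of $w$. By \eqref{eq:g}, $\langle g_e,\xi\rangle$ is a function of $(w,W_e)$. Moreover, $W_e$ is independent of $(\tau,w,M)$. The information in \eqref{eq:basic} is therefore at most $I(\tau;M\mid w)$.

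Rotate $(\tau,z)$ into $o=(\tau+\sqrt3z)/2$ and $G_e=(z-\sqrt3\tau)/2$. The chain rule and Lemma \ref{le:sdpi}(ii), applied conditionally on $w$, give
\[
I(\tau;M\mid w)=I(\tau,z;M\mid w)=I(o;M\mid w)+I(G_e;M\mid o,w)\le\tfrac14I(\tau;M\mid w)+I(G_e;M,o,w).
\]
All terms are finite because $M$ takes finitely many values.

Now $G_e$ is a multiple of $\langle\chi_a\chi_{a'},\xi\rangle$. The coefficient functions of $o$ and $w$ are constant on the cells and orthogonal to $\chi_a\chi_{a'}$, so they lie in the span of $1,\chi_a,\chi_{a'}$. Hence $(o,w)$ is a function of $\Gamma=(\langle1,\xi\rangle,(\langle\chi_a,\xi\rangle)_{a\in\mathbb{F}_m})$. By orthogonality, the $G_e$ and $\Gamma$ are mutually independent. With $\mathbf{M}=(M_a)_{a\in\mathbb{F}_m}$, we obtain
\[
\sum_eI(G_e;\mathbf{M},\Gamma)\le I\bigl((G_e)_e;\mathbf{M}\mid\Gamma\bigr)\le mB\ln2 .
\]
The left side of \eqref{eq:basic} is thus at most $\frac43mB\ln2/\binom m2\le4B/m$.

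\emph{General $\nu$.} Telescoping gives
\[
1-g_{e^1}\otimes\cdots\otimes g_{e^\nu}=\sum_{l=1}^\nu f_l,\qquad f_l=1^{\otimes(l-1)}\otimes\tfrac13\phi_{e^l}\otimes g_{e^{l+1}}\otimes\cdots\otimes g_{e^\nu}.
\]
Write $\tau_l=\langle f_l,\xi\rangle$ and $V=(M_u)_{u\sim v}$. By the chain rule,
\[
I(\langle\psi_v,\xi\rangle;V)\le\sum_lI(\tau_l;V,\tau_1,\ldots,\tau_{l-1}).
\]
Fix $l$ and all coordinates of $v$ except $e^l=\{a,a'\}$. Group the $W_j$ and the $\xi_j$ according to the $l$th coordinate of $j$. For each element of $\mathbb{F}_m$, group the $3^{\nu-1}$ messages that have this element as their $l$th coordinate and are attached to $v$ in the others. This is an instance of the one-coordinate setting, with $3^{\nu-1}B$ bits per message.

In that instance, $\tau_l$ is a function of $\langle\phi_{e^l},\xi\rangle$. Each earlier $\tau_{l'}$ is a function of $\langle g_{e^l},\xi\rangle$, because $f_{l'}$ has the factor $g_{e^l}$ in position $l$. Also, $V$ is a function of $(M_a,M_{a'},W_{e^l})$. By \eqref{eq:basic}, each of the $\nu$ terms has average at most $4\cdot3^{\nu-1}B/m\le2\cdot3^\nu B/m$.
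\end{proof}

\section{Proof of Lemma \ref{le:path}}
\begin{proof}
A \emph{path} is a sequence of nodes $w_0,w_1,\ldots$ that starts at a source and at each step stays put or moves to a neighbor. A move from $w_\sigma$ uses the word sent by $w_\sigma$ in round $\sigma+1$. Call a path \emph{free} if it uses no word of $Z_{<i}$.

Run the protocol with the words of $Z_{<i}$ overwritten by prescribed values. This modified run is specified by those values and by $v_1,\ldots,v_{i-1}$, and it agrees with the true run when the true values are prescribed. By induction on $\tau$, what $w$ knows after $\tau$ rounds depends on the data only through the starting points of free paths with $w_\tau=w$. It suffices to locate these starting points for $\tau\le3i-1$.

Along a path, a recorded label $j_l$ or $v_l$ can change only through a visit to layer $l$. The relay labels can change only through a visit to layer $0$ or $L$. We also use the following observation.

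\smallskip
$(*)$ Let $1\le l<i$. If a free path is in layer $i$ at time $\sigma$, and its last previous node in layer $l$ is a gate, then $\sigma\ge2l+i$.
\smallskip

Indeed, it left that gate in round $3l+1$ or later. The hypothesis of $(*)$ holds whenever $w_\sigma$ records $v_1,\ldots,v_l$, because the node that follows the last visit to layer $l$ records the same labels. The bound $\sigma\ge2l+i$ is trivial for $l=0$.

Take a free path with $w_\tau=w$ and $\tau\le3i-1$. Let $w'=w_\sigma$ be its first node in layer $i$. Suppose that $w'$ is not aligned, and let $l<i$ be the least index at which its receiver label differs from $v_l$. By $(*)$ with $l-1$, we have $\sigma\ge2(l-1)+i$. The path must return to layer $l$ after time $\sigma$. Let $u_l'$ be the $l$th relay label of $w'$. There are two cases.
\begin{enumerate}
\item If $u_l'\sim v_l$, then the last node in layer $l$ before time $\sigma$ is a gate, since it shares $u_l'$ and $v_1,\ldots,v_{l-1}$ with $w'$. Hence $\tau\ge(2l+i)+2(i-l)=3i$.
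\item If $u_l'\not\sim v_l$, then $u'_l$ is not the $l$th relay label of $w$, so the path visits layer $0$ or $L$ after time $\sigma$. A visit to layer $0$ gives $\tau\ge\sigma+2i\ge3i$. Visits to both layers $L$ and $l$ give $\tau\ge\sigma+2(L-l)\ge2L-2+i\ge3i$.
\end{enumerate}
Both cases contradict $\tau\le3i-1$, so $w'$ is aligned. Then $\sigma\ge3i-2$ by $(*)$, and at most one step remains. There are no edges inside a layer, so $w'=w$. Before time $\sigma$ the path stays below layer $i$, and thus keeps the labels $j_i,\ldots,j_{L-1}$ of its source. As $w_{\sigma-1}$ and $w$ lie on a common thread, $j_i\in\cJ_{u_i}$ and the later labels equal $J$.
\end{proof}

\section{Proof of Proposition \ref{pr:lower}}
\begin{proof}
Choose $\nu$ so that $A\sqrt{2L(11/12)^\nu}\le\varepsilon/2$. Choose $0<\alpha\le1/A$ so that $4e^{A^2/2}\sqrt{2^L\alpha}\le\varepsilon/2$. For $i=L-1,\ldots,1$ in turn, let $m_i$ be the least power of two with
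\begin{equation}\label{eq:mi}
m_i\ge6\nu L\,3^{\nu L}\alpha^{-2}\,b\prod_{l>i}m_l^{6\nu}.
\end{equation}
Take just enough copies of the receivers for them to form a fraction at least $1-\varepsilon$ of the nodes. Then $b\le r\le b^C$ for some $C=C(L,A,\varepsilon)$, and $|\cS|\ge A^2$. All neighbors of a receiver are gates of layer $L-1$. Everything that it receives in $3L-3$ rounds is therefore part of $Z_{L-1}$.

\emph{Step 1: conditional independence.} Let $\PP_0$ be the law under which the $Y_j$ are independent standard normal variables. For $J=(j_{i+1},\ldots,j_{L-1})$, the \emph{$i$-slice} $Y[J]$ consists of the data of the sources whose last labels are $J$. Given $Z_{\le i}$, the $i$-slices are independent. This is clear for $i=0$. If it holds for $i-1$, the $i$-slices are independent given $Z_{<i}$, being disjoint groups of $(i-1)$-slices. By Lemma \ref{le:path}, $Z_i$ splits into parts $Z_i[J]$, each a function of $Z_{<i}$ and $Y[J]$. Conditioning on them preserves the independence.

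\emph{Step 2: one layer at a time.} Define $\xi^0=Y$ and
\[
\xi^i_J=\sum_{j_i}\psi_{v_i}(j_i)\,\xi^{i-1}_{(j_i,J)} .
\]
Under $\PP_0$, the vector $\xi^i$ is standard Gaussian, and $\xi_J^i$ is a function of $Y[J]$. Let $\Delta_i$ be the total variation distance between the law of $(\xi^i,Z_{\le i})$ and the product of its two marginals. It depends on $v_1,\ldots,v_i$, and $\Delta_0=0$.

Fix $v_1,\ldots,v_{i-1}$, and define a law $\tilde\PP$ of $(Z_{<i},Y)$ as follows. Draw $Z_{<i}$ from its law under $\PP_0$, and draw $\xi^{i-1}$ as an independent standard Gaussian vector. Then draw the $(i-1)$-slices independently, each from its $\PP_0$-conditional law given $Z_{<i}$ and its own entry of $\xi^{i-1}$. We use versions of these conditional laws that are supported on slices with the prescribed entry. By Step 1, the two laws have a common conditional law of $Y$ given $(Z_{<i},\xi^{i-1})$. So their distance is $\Delta_{i-1}$. Under $\tilde\PP$, define $Z_i$ by the functions of Lemma \ref{le:path}.

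Under $\tilde\PP$ and given $Z_{<i}$, the $(i-1)$-slices are independent and their entries of $\xi^{i-1}$ are standard normal. Hence
\[
\tilde I(\xi^i;Z_{\le i})=\sum_J\tilde I\bigl(\xi^i_J;Z_i[J]\mid Z_{<i}\bigr).
\]
For each $J$ and each value of $Z_{<i}$, apply Lemma \ref{le:gadget} to the slices $W_{j_i}=Y[(j_i,J)]$. Take $M_u$ to be all words sent in rounds $1,\ldots,3i$ by the aligned nodes of layer $i$ that record $u_i=u$ and $J$. By Lemma \ref{le:path}, these messages have the required form and do not depend on $v_i$.

The $l$th system has at most $m_l^{2\nu}$ relay labels. So $M_u$ has at most $3Lb\cdot3^{\nu(i-1)}\prod_{l>i}m_l^{2\nu}$ bits. There are $\prod_{l>i}m_l^{4\nu}$ values of $J$. By \eqref{eq:mi}, the average of $\tilde I(\xi^i;Z_{\le i})$ over $v_i$ is at most $\alpha^2$.

The vector $\xi^i$ has the same law under $\PP_0$ and $\tilde\PP$. The triangle inequality and Pinsker's inequality now give $\E_{v_i}\Delta_i\le2\Delta_{i-1}+\alpha$. Consequently,
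\begin{equation}\label{eq:Delta}
\E_v\Delta_{L-1}\le2^L\alpha .
\end{equation}

\emph{Step 3: shifting the mean.} The scalar $\xi=\xi^{L-1}$ equals $\langle\Psi,Y\rangle$, where $\Psi=\psi_{v_1}\otimes\cdots\otimes\psi_{v_{L-1}}$ is a unit vector. By \eqref{eq:angle},
\[
\bigl\|\Psi-\mathbf{1}/\sqrt{|\cS|}\bigr\|^2\le2L(11/12)^\nu .
\]
Replacing the mean $\pm A\mathbf{1}/\sqrt{|\cS|}$ by $\pm A\Psi$ changes the law of $Y$ by at most half the distance between these means, hence by at most $\varepsilon/4$.

With mean $\pm A\Psi$, the density of $Y$ with respect to $\PP_0$ is $f=\exp(\pm A\xi-A^2/2)$, and $\E_0f^2=e^{A^2}$. Let $E$ be an event determined by $Z_{\le L-1}$. Under the product of the marginals of $\xi$ and $Z_{\le L-1}$, the expectation of $f\mathbf{1}_E$ is $\PP_0(E)$. Splitting $f=\min\{f,T\}+(f-T)^+$ for $T>0$ gives
\[
\bigl|\E_0[f\mathbf{1}_E]-\PP_0(E)\bigr|\le T\Delta_{L-1}+e^{A^2}/T .
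\]
Optimize over $T$ and use both signs. This yields
\[
\TV(\PP_A^v,\PP_{-A}^v)\le\varepsilon/2+4e^{A^2/2}\sqrt{\Delta_{L-1}} .
\]
The proposition follows from \eqref{eq:Delta}, Jensen's inequality and the choice of $\alpha$.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}
\begin{proof}
Choose an integer $a\ge1$ with $(3p-q)(a+1)\ge6$, and put $k_0=a$ and $L=\lfloor p(a+1)\rfloor$. Then $q(a+1)\le3L-3$, and in particular $L\ge2$. Take $n\ge3a/\varepsilon$ genes with a uniform initial state, and let
\[
X_1(k+1)=W_1(k),\qquad X_i(k+1)=X_{\min\{i-1,a\}}(k)\oplus W_i(k)\quad(2\le i\le n).
\]
The disturbances are independent. Each $W_1(k)$ is a fair bit, and the others equal one with probability $\varepsilon/(3a)$. All entries of $Q$ are positive, so Assumption \ref{as:dob} holds. For $i>a$ and $k\ge a$, the gene $X_i(k)$ is the sum modulo two of $X_1(k-a)$ and $a$ of the rare disturbances.

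Choose $A\ge1$ with $e^{-2A^2/9}\le\varepsilon/3$. Take the graphs of Proposition \ref{pr:lower} with accuracy $\varepsilon^2/2$ and $b\to\infty$. With $c=1/C$, we have $\lfloor r^c\rfloor\le b$. Source $j$ measures the sign of
\[
A\bigl(2X_1(k)-1\bigr)/\sqrt{|\cS|}+G_j(k),
\]
where the $G_j(k)$ are independent standard normal variables. All other nodes have a constant measurement. Thus Assumption \ref{as:ind} holds with $\kappa=M=2$.

Since $A\le\sqrt{|\cS|}$, a source reports $X_1(k)$ correctly with probability at least $\frac12+A/(3\sqrt{|\cS|})$. For a receiver $v$, the set \eqref{eq:cone} contains the measurements of all sources at time $k-a$. By Hoeffding's inequality, their majority is wrong or tied with probability at most $e^{-2A^2/9}$. Using this majority for every gene gives
\[
R_p^v(k)\le\frac an+a\cdot\frac{\varepsilon}{3a}+\frac\varepsilon3\le\varepsilon .
\]

Now take any $(q,\lfloor r^c\rfloor)$-protocol. Condition on its randomness, and on all the independent variables that drive the model except $X_1(k-a)$ and the $G_j(k-a)$. All measurements at times other than $k-a$ are then fixed. Steps $k-a,\ldots,k$ form a deterministic protocol with at most $3L-3$ rounds, whose data are as in Proposition \ref{pr:lower} with $\theta=A(2X_1(k-a)-1)$.

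Let $d_v$ be the distance $\TV(\PP_A^v,\PP_{-A}^v)$, averaged over the conditioning. Its mean over the receivers is at most $\varepsilon^2/2$. Under the conditioning, each $X_i(k)$ with $i>a$ is the fair bit $X_1(k-a)$ or its complement. Therefore
\[
R^v(k)\ge\Bigl(1-\frac an\Bigr)\frac{1-d_v}2\ge\frac12-\frac\varepsilon6-\frac{d_v}2 .
\]
By Markov's inequality, $d_v\le\varepsilon$ for all but a fraction $\varepsilon/2$ of the receivers. At most $\varepsilon r/2$ nodes are not receivers, which completes the proof.
\end{proof}

\end{document}
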